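# The smoothest function with a given number of local extreme values is spatially adaptive

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider nonparametric regression with equally spaced design points and Gaussian noise. The estimate minimizes the sum of squared second differences among all functions which satisfy the dyadic multiresolution condition and have at most $k$ local extreme values. For thresholds $\sigma\sqrt{\tau\log n}$ with $\tau>2$ we prove a pointwise oracle inequality which holds for every feasible $k$, including the smallest one. The oracle chooses a centred window and a polynomial of degree at most four with at most one extreme value in it. Away from the boundary the estimate therefore attains the minimax rate in the uniform norm, peaks included, up to smoothness three. No estimate which avoids spurious extreme values can do so for higher smoothness. The results concern exact minimizers and not a particular algorithm.

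## 1 Introduction

Suppose that observations $y_1,\dots,y_n$ at the points $i/n$ are to be split into a simple function and residuals which resemble white noise. Majidi and Davies [12] proposed the following rule. The residuals must satisfy the multiresolution condition of [1]. Subject to this, the number of local extreme values is made as small as possible. Subject to both, the function is made as smooth as possible. They compute a substitute in which the taut string supplies a tube and the positions of the extreme values, and they illustrate it on the doppler data of [6]. Another substitute is given in [10]. We ask whether the rule itself gives a good estimate.

Its two halves have been analysed separately. Davies, Kovac and Meise [2] consider an arbitrary function with the least number of extreme values. Between the extreme values they obtain the rate $(\log n/n)^{s/(2s+1)}$ for smoothness $s\le1$. Their bound for the overshoot at a peak is of order $\sqrt{\log n}$, and they remark that monotonicity alone gives no more. The smoothest function without shape constraints goes back to Nemirovski [13]; see also [3]. Grasmair, Li and Munk [9] prove that it is nearly minimax for periodic functions with $s$ derivatives in $L_p$. For second derivatives in the penalty their range is $(s,p)\in[1,2]\times\{\infty\}\cup[3,4]\times[2,\infty]$.

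The arguments for the smoothest function compare its total roughness with that of the signal. For the combined rule this comparison is not available. The feasible set is not convex, and it does not contain the signal if some extreme values are too weak to be detected. Moreover the total roughness may be dominated by a single jump, and then says little about other points.

We use local comparisons instead. They show that the rule has the pointwise adaptivity known from local polynomial estimates with variable bandwidth [8, 11]. Section 2 contains the main theorem and Section 3 the resulting rates and their limits. Section 4 states the underlying deterministic estimate. The proofs are in Section 5.

## 2 The smoothing problem

Let $n=2^\nu$. Intervals are sets of consecutive integers, and the dyadic intervals are the sets $(j2^l,(j+1)2^l]\subset(0,n]$. For a sequence $g$ we write

$$g(I)=\sum_{i\in I}g_i,\qquad g'_i=g_{i+1}-g_i,\qquad g''_i=g'_i-g'_{i-1},\qquad S(g)=\sum_{i=2}^{n-1}(g''_i)^2 .$$

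The number $k(g)$ of local extreme values is the number of sign changes of $g'$, zeros being ignored. Given a threshold $c>0$ we call $g$ *adequate* if

$$|y(I)-g(I)|\le c\sqrt{|I|}\quad\text{for all dyadic } I. \tag{2.1}$$

We denote by SP($k$) the problem

$$\text{minimize } S(g)\text{ subject to (2.1) and } k(g)\le k .$$

The positions of the extreme values are free. Let $\hat k$ be the least value of $k(g)$ over adequate $g$. For $k\ge\hat k$ the feasible set is compact and not empty, so there is a solution. It need not be unique. The rule of Section 1 is SP($\hat k$).

Let $\mathcal U(J)$ be the set of polynomials of degree at most four whose restriction to the interval $J$ has at most one local extreme value. It contains all quadratics. For $f\in\mathbb R^n$ and $J=[i-H,i+H]\subset[1,n]$ put

$$E_i(f,H)=\inf_{P\in\mathcal U(J)}\ \max_{j\in J}|f_j-P_j| .$$

Our model is $y_i=f_i+\xi_i$ with independent $N(0,\sigma^2)$ errors $\xi_i$.

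**Theorem 2.1** *Let $\tau>2$ and $c_0=\sigma\sqrt{\tau\log n}$. There are a constant $C=C(\tau)$ and events $\Omega_n$, determined by the noise alone, with $\mathbb P(\Omega_n)\to1$, on which the following holds. For every $f\in\mathbb R^n$ and every $c\ge c_0$ we have $\hat k\le k(f)$. For every $k\ge\hat k$, every solution $\hat f$ of SP($k$) and every $i$,*

$$|\hat f_i-f_i|\le C\min_{0\le H\le\min(i-1,\,n-i)}\Big\{E_i(f,H)+\frac c{\sqrt{H+1}}\Big\}. \tag{2.2}$$

Nothing is assumed about $f$, and $k$ may be smaller than $k(f)$. The bound for a given window does not depend on the signal outside it. The constants produced by our proof are very large, and we have not tried to reduce them.

The threshold may depend on the data. The default in [12] is $c=\sigma_n\sqrt{2.5\log n}$ with $\sigma_n=1.482\,\mathrm{median}|y'_i|/\sqrt2$. For every $f$ we have $\mathbb P(|y_i'|\le0.65\sqrt2\sigma)<0.49$, and the $y_i'$ are 1-dependent. By Chebyshev's inequality the default exceeds $\sigma\sqrt{2.25\log n}$ with probability tending to one, uniformly in $f$. So the theorem applies to it.

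## 3 Rates of convergence

Now let $f_i=f(i/n)$ and $\rho_n=\log n/n$. We assume that $c_0\le c=O(\sqrt{\log n})$ with probability tending to one. The default threshold satisfies this uniformly over $\|f\|_\infty\le L$.

For $1\le p\le\infty$ and $1/p<s\le5$ let $\mathcal B(s,p,L)$ consist of the continuous $f$ on $[0,1]$ with $\|f\|_\infty\le L$ and $\omega_d(f,h)_p\le Lh^s$ for all $h>0$. Here $\omega_d$ is the modulus of smoothness, with $d=3$ if $s\le3$ and $d=5$ otherwise. These classes cover the Hölder and Sobolev balls and, for $s\ne3,5$, the Besov balls. We fix $0<\alpha\le1/4$ and write $\|\cdot\|_q$ for the $\ell_q$ norm with weights $1/n$ over the design points in $[\alpha,1-\alpha]$.

**Theorem 3.1** *The following bounds hold with probability tending to one, simultaneously for all solutions of all feasible problems SP($k$). In (a) and (b) they are uniform over the class.*

*(a) Let $f\in\mathcal B(s,p,L)$ with $s\le3$, and let $1\le q\le\infty$. Then*

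$$\|\hat f-f\|_q\le C\rho_n^{\gamma},\qquad \gamma=\min\Big\{\frac s{2s+1},\ \frac{s-1/p+1/q}{2s+1-2/p}\Big\},$$

*with a further factor $(\log n)^{1/q}$ if $q=p(2s+1)$.*

*(b) If $f$ is within uniform distance $E$ of a piecewise quartic with $N$ pieces, then*

$$\frac1n\sum_{i=1}^n(\hat f_i-f_i)^2\le C\Big(E^2+\frac{N\log^2n}{n}\Big).$$

*On $\mathcal B(s,p,L)$ with $s\le5$ this gives the order $(\log^2n/n)^{2s/(2s+1)}$.*

*(c) Let $f$ be a fixed function of Hölder smoothness $s\in(2,5]$ with $f''\neq0$ wherever $f'=0$. Then $\|\hat f-f\|_\infty\le C\rho_n^{s/(2s+1)}$.*

The rates in (a) are minimax if $q>p(2s+1)$ or $q=\infty$. Otherwise they are minimax up to a logarithmic factor [7, 11]. Part (b) has the factor $\log^2n$ which appears in the comparison of wavelet shrinkage with the piecewise polynomial oracle in [6]. Parts (a) and (c) include the heights of peaks.

### 3.1 Limits

The class $\mathcal U$ restricts the number of extreme values and the degree. Neither restriction can be relaxed.

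**Theorem 3.2** *(a) Let $\tilde f$ be any estimate such that $\mathbb P_f(k(\tilde f)=0)\ge3/4$ for all nondecreasing $f$. For large $n$ there are cubic polynomials $f$, with coefficients bounded independently of $n$, such that*

$$\mathbb P_f\big(\|\tilde f-f\|_\infty\ge C^{-1}n^{-3/7}\big)\ge1/2 .$$

*(b) For $f(x)=x+x^5$, with probability tending to one, all solutions of SP($k$) satisfy $\|\hat f-f\|_\infty\ge C^{-1}\rho_n^{5/11}$.*

By Theorem 2.1 the solutions of SP($\hat k$) satisfy the assumption of (a) for large $n$. Hence (2.2) becomes false if two extreme values are allowed in $\mathcal U$. Part (a) also shows that the range $s\le3$ for the uniform norm is the largest possible for any estimate which avoids spurious extreme values. The argument is of the one-sided kind studied in [5].

## 4 The local estimate

The main theorem rests on the following deterministic statement. For $i\in J$ let $d_i$ be the distance from $i$ to the nearest integer outside $J$.

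**Theorem 4.1** *Let $0<\delta\le1/800$ and $K\ge1$. There is a constant $C_*=C_*(\delta,K)$ with the following property. Let $J\subset[1,n]$ be an interval, $P\in\mathcal U(J)$ and $e=y-P$. Call a dyadic $I\subset J$ loud if $|e(I)|>c\sqrt{|I|}/400$. Suppose that*

*(N1) $|e(I)|\le(1-2\delta)c\sqrt{|I|}$ for all dyadic $I\subset J$;*

*(N2) every interval $J'\subset J$ contains at most $K$ loud intervals of length at least $|J'|/C_*$.*

*Then every solution $\hat f$ of every feasible problem SP($k$) satisfies*

$$|\hat f_i-P_i|\le C_*c/\sqrt{d_i}\qquad(i\in J).$$

Condition (N2) says that near any one place the noise comes close to the threshold on only a few scales. To prove the theorem we suppose that $\hat f-P$ is too large at some point and choose a much larger scale on which the noise is small. We then rebuild $\hat f$ on two dyadic intervals of that size. The new function is adequate, has no more extreme values and is smoother.

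The choice of the point is the doubling device of elliptic regularity theory (see [14]), and comparison with a cut-off function is standard there. The work lies in cutting off without creating an extreme value or violating (2.1), although $\hat f$ may have no slack in either constraint.

## 5 Proofs

**Proof of Theorem 2.1:** Choose $\delta\le1/800$ with $(1-3\delta)^2\tau>2$. There are fewer than $2n$ dyadic intervals, so with probability tending to one

$$|\xi(I)|\le(1-3\delta)c_0\sqrt{|I|}\quad\text{for all dyadic }I. \tag{5.1}$$

Then $f$ is adequate and $\hat k\le k(f)$.

For dyadic $I$ with halves $I^-,I^+$ put $W(I)=(\xi(I^-)-\xi(I^+))/\sqrt{|I|}$. These Haar coefficients are independent $N(0,\sigma^2)$ variables. Call $I$ *marked* if $|W(I)|>c_0/2500$. This has probability at most $2n^{-\beta}$ with $\beta=2500^{-2}$. Put $K_0=3/\beta$, $K=2^{25}K_0$ and $C_*=C_*(\delta,K)$.

For an interval $J'$ consider the dyadic intervals which meet $J'$ and have length between $|J'|/C_*$ and $2^{24}|J'|$. Their number is bounded independently of $n$. The probability that at least $K_0$ of them are marked is therefore $O(n^{-3})$. Let $\Omega_n$ be the event that this happens for no $J'$ and that (5.1) holds. Then $\mathbb P(\Omega_n)\to1$.

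If $\hat I$ is the parent of $I$, then

$$\xi(I)/\sqrt{|I|}=2^{-1/2}\Big(\xi(\hat I)/\sqrt{|\hat I|}\pm W(\hat I)\Big).$$

So if $I$ has at least 24 ancestors and the nearest 24 are unmarked, then

$$|\xi(I)|/\sqrt{|I|}\le 2^{-12}c_0+(1+\sqrt2)c_0/2500<c_0/800 .$$

On $\Omega_n$ this bound fails for at most $K$ dyadic $I\subset J'$ of length at least $|J'|/C_*$. Consequently (N1) and (N2) hold whenever $\max_J|f-P|\le\delta c/\sqrt{|J|}$.

Now take $P\in\mathcal U([i-H,i+H])$, and let $E$ be its uniform distance from $f$ on that window. If $E>\delta c$, then $|\hat f_i-f_i|\le2c\le2E/\delta$. Otherwise let $H'\le H$ be maximal with $E\sqrt{2H'+1}\le\delta c$. Theorem 4.1 on $[i-H',i+H']$ gives $|\hat f_i-f_i|\le E+C_*c/\sqrt{H'+1}$. Either $H'=H$ or $c/\sqrt{2H'+3}<E/\delta$. In both cases (2.2) follows. □

**Proof of Theorem 3.1:** We write the proof for finite $p$ and $q$; otherwise sums become maxima. For an interval $D\subset[0,1]$ let $E_D$ be the uniform distance on $D$ between $f$ and the polynomials of degree less than $d$. For disjoint intervals of length $h$,

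$$\sum_DE_D^p\le Ch^{sp-1}. \tag{5.2}$$

Indeed, by Whitney's theorem [4] the $p$-th powers of the best $L_p$ errors sum to at most $C\omega_d(f,h)_p^p$. Bisect the intervals repeatedly and compare successive best approximations. By equivalence of norms on polynomials, the suprema of the differences at step $l$ have $\ell_p$ norm at most $C(2^{-l}h)^{s-1/p}$. Summing over $l$ gives (5.2).

(a) Call a dyadic subinterval of $[0,1]$ of length $h$ *bad* if $E_D>\sqrt{\rho_n/h}$, where $D$ is its union with its neighbours. Let $h_*\asymp\rho_n^{1/(2s+1)}$ be a dyadic length. By (2.2) the error is at most $C\sqrt{\rho_n/h}$ at each point of $[\alpha,1-\alpha]$ whose interval of length $h\le h_*$ is not bad.

By (5.2) there are at most $Ch^{p(s+1/2)-1}\rho_n^{-p/2}$ bad intervals of length $h$. There are none below a length $h_0\asymp\rho_n^{1/(2s+1-2/p)}$, and $nh_0\to\infty$. Use at each point the largest $h\le h_*$ for which its interval is not bad. This gives

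$$\|\hat f-f\|_q^q\le C(\rho_n/h_*)^{q/2}+C\rho_n^{(q-p)/2}\sum_{h_0\le h\le h_*}h^{p(s+1/2)-q/2}.$$

The sum runs over dyadic $h$ and is geometric. Evaluating it gives (a).

(b) Cut each piece into at most four parts on which its polynomial is monotone. Apply (2.2) with $H$ equal to the distance from $i$ to the nearer end of its part, and sum the squares. This is the first assertion.

For the second, bisect $[0,1]$ until $E_D\le E$ on every interval. By (5.2) at most $\min(1/h,Ch^{sp-1}E^{-p})$ intervals of length $h$ are bisected, so $N\le CE^{-1/s}$. Now take $E=(\log^2n/n)^{s/(2s+1)}$.

(c) By compactness, on all sufficiently short windows the Taylor polynomial of $f$ is monotone, convex or concave. So it belongs to $\mathcal U$, and we may take $H\asymp n\rho_n^{1/(2s+1)}$ in (2.2). □

**Proof of Theorem 3.2:** (a) Write the argument as $1/2+x$ and take $f=x^3-3h^2x$ with $h=\beta n^{-1/7}$. Let $f^0$ vanish for $|x|\le\sqrt3h$ and equal $f$ elsewhere. Then $f^0$ is nondecreasing and $\sum_i(f_i-f^0_i)^2\le16\beta^7$ for large $n$. For small $\beta$ the two laws of $y$ are within total variation distance $1/4$. Hence $\tilde f$ is monotone with probability at least $1/2$ under $f$.

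At $x=-2h,-h,h$ the function $f$ has the values $-2h^3,2h^3,-2h^3$. For large $n$ every monotone sequence therefore has an error of at least $h^3$.

(b) Let $D$ be the maximal error on the middle half of the design. By Theorem 3.1, $D\to0$. On $\Omega_n$ the signal is feasible, so $S(\hat f)\le S(f)\le Cn^{-3}$ and $n|\hat f'_i-\hat f'_j|\le C\sqrt{|i-j|/n}$. As the derivative of $f$ is at least one, these two facts imply that $\hat f'>0$ on the middle half for large $n$.

Let $b$ be the largest power of two not exceeding $\min(n/8,(\delta c/D)^2)$, and put $Q=(n/2,n/2+b]$. By (5.1) no constraint inside $Q$ is active. Small perturbations on $Q$ with sum zero are therefore feasible. It follows that the fourth differences of $\hat f$ are constant on $Q$, so $\hat f$ is a quartic there. Taking a fifth difference with step $b/8$ gives $D\ge C^{-1}(b/n)^5$. Hence $D^{11}\ge C^{-1}\rho_n^5$. □

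The proof of Theorem 4.1 needs a way of bringing a sequence to rest at small cost.

**Lemma 5.1** *Let $a\ge0$ be an integer, let $|v_i|\le m$ for $-1\le i\le a$, and put $w=2m/(a+1)$. There is a sequence $v^*$ such that*

*(i) $v^*_i=v_i$ for $i\le0$, $|v_i^*|\le2m$ for $i\ge0$, and $v^*$ is constant for $i\ge2a$;*

*(ii) $(v^*)''_i$ lies in the convex hull of $v''_i$ and $\pm w/(a+1)$ for $0\le i<2a$, and $|(v^*)''_{2a}|\le w/(a+1)$.*

*In addition we may require (A) or, if $v$ is nondecreasing on $[-1,2a+1]$, we may instead require (B):*

*(A) $v^*=v$ up to some index in $[0,a]$. From there on $v^*$ is first quadratic and then constant, with increments bounded by $w$.*

*(B) $0\le(v^*)'_i\le v'_i$ for $0\le i\le2a$.*

**Proof:** The sum of $v'_{-1},\dots,v'_{a-1}$ is at most $2m$ in modulus. Suppose first that one of these increments satisfies $|v'_x|\le w$. This is always so for monotone $v$. For $i\ge x$ put

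$$\lambda_i=v'_x\Big(1-\frac{i-x}{a+1}\Big)_+ .$$

Keep the increments up to index $x$. For $x<i\le2a$ use the increments $\lambda_i$ for (A) and $\min(\lambda_i,v'_i)$ for (B). Use zero afterwards. The new increments sum to at most $wa/2\le m$ in modulus. The change of a minimum lies between the changes of its two arguments, and $|\lambda_{2a-1}|\le w/(a+1)$. This gives (i) and (ii).

Otherwise two consecutive increments $v'_x,v'_{x+1}$ in the list have opposite signs. Replace all increments after index $x$ by zero. The only new nonzero second difference is $-v'_x$, which lies between $0$ and $v''_{x+1}$. □

**Proof of Theorem 4.1:** We may take $c=1$. Put $u=\hat f-P$, $\eta=1/200$ and $\varepsilon=(\delta/100)^2$. We use constants

$$\Lambda_0\ll\Lambda_1\ll\Lambda_2\ll\Lambda_3\ll\Lambda,$$

each sufficiently large in terms of $\delta$, $K$ and its predecessors, and we set $C_*=3\Lambda/\varepsilon$. The letter $C$ denotes constants which depend at most on $\delta$.

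Let $\psi(x)$ equal $1$ for $x\le0$, $1-3x^2+2x^3$ on $[0,1]$, and $0$ for $x\ge1$. A *pattern* for $g$ is a sequence of signs $\pi_i=\pm1$ with $\pi_ig'_i\ge0$. Its *turning points* are the $i$ with $\pi_{i-1}\ne\pi_i$. Thus $k(g)$ is the least number of turning points of a pattern for $g$. We fix such a minimal pattern $\pi$ for $\hat f$.

*1) Choice of a point.* We have $|u(I)|\le2\sqrt{|I|}$ for dyadic $I\subset J$. Every interval is a disjoint union of dyadic ones, at most two of each length. Hence

$$|u(I)|\le14\sqrt{|I|}\quad\text{for all intervals }I\subset J. \tag{5.3}$$

Write $S_Z=\sum_{i\in Z}(u''_i)^2$. For an interval $Z$ in the interior of $J$ we have

$$\max_Z|u|\le C\big(|Z|^{-1/2}+S_Z^{1/8}\big). \tag{5.4}$$

To see this, note that on a subinterval of $b$ points $u$ differs from a line by at most $b^{3/2}S_Z^{1/2}$. The line is controlled by its means over the two halves. So (5.3) gives $|u|\le C(b^{-1/2}+b^{3/2}S_Z^{1/2})$. Take $b=\min(|Z|,\lfloor S_Z^{-1/4}\rfloor)$ if $S_Z\le1$, and use $|u|\le2$ otherwise.

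Let $t$ maximize $u_i^2d_i$ over $J$. It suffices to derive a contradiction from $u_t^2d_t>2\Lambda$. Put $M=|u_t|$ and $\ell=M^{-2}\ge1/4$. The window $\{|i-t|\le\Lambda\ell\}$ lies in $J$, and $d_i\ge d_t/2$ on it. Hence $|u|\le2M$ on this window. By (N2) it contains at most $K$ loud intervals of length at least $\varepsilon\ell$.

We distinguish three cases.

- *Oscillating:* more than 100 turning points lie within $\Lambda_3\ell$ of $t$.
- *Flat:* this is not so, and $|P_i-P_t|\le\delta/\sqrt{3\Lambda_1\ell}$ for $|i-t|\le\Lambda_1\ell$.
- *Steep:* neither of the above holds.

In the flat case we work only within $\Lambda_1\ell$ of $t$. There we replace $P$ by the constant $P_t$ in the definitions of $u$ and $e$, but keep the original list of loud intervals. This does not change $u_t$. In all cases, on the range in use,

$$|e(I)|\le(1-\delta)\sqrt{|I|},\qquad\text{and}\quad |e(I)|\le\eta\sqrt{|I|}\ \text{ if $I$ is not loud}. \tag{5.5}$$

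So (5.3) remains valid, and $|u(I)|\le(1+\eta)\sqrt{|I|}$ if $I$ is not loud.

*2) Good scales.* We call the following points *special*:

- the end points of the at most $K$ loud intervals just mentioned;
- the complex zeros of the polynomial $P'(x)=P(x+1)-P(x)$, unless it vanishes identically;
- in the flat and steep cases, the turning points within $\Lambda_3\ell$ of $t$.

A power of two $r\ge\Lambda_0\ell$ is *good* if no special point has a distance from $t$ in $[\varepsilon r/4,4r]$. The number of powers of two excluded by this is bounded in terms of $\delta$ and $K$. We use good scales in

$$[\Lambda_0\ell,\Lambda_1\ell/4],\qquad[\Lambda_2\ell,\Lambda_3\ell/4],\qquad[4\Lambda_3\ell,\Lambda\ell/4]$$

in the flat, steep and oscillating case respectively. Each range contains as many good scales as we need.

Given $r$, let $z$ be a multiple of $r$ nearest to $t$, and put $Q_1=(z-r,z]$ and $Q_2=(z,z+r]$. The *core* is $\{|i-t|\le r/4\}$. The two *sides* are the components of $\{r/4<|i-t|\le2r\}$. The outer ends $z\pm r$ have distance between $r/2$ and $3r/2$ from $t$.

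Since $r$ is good, a dyadic $I\subset Q_1\cup Q_2$ is not loud if $|I|\ge\varepsilon r$. It is also not loud if $|I|\ge\varepsilon\ell$ and $I$ meets a side.

We shall construct $g=P+v$ which equals $\hat f$ outside $Q_1\cup Q_2$ and has the same sums as $\hat f$ over $Q_1$ and over $Q_2$. The fourth differences of $P$ are constant and $g-\hat f$ has sum zero. Summation by parts therefore gives

$$S(g)-S(\hat f)=\sum_i\big((v''_i)^2-(u''_i)^2\big). \tag{5.6}$$

Such a $g$ is adequate if every dyadic $I$ properly contained in $Q_1$ or $Q_2$ is *satisfied*, meaning that $|v(I)-e(I)|\le\sqrt{|I|}$. By (5.5) there are two simple tests.

(F1) $I$ is satisfied if $|v|\le\delta/\sqrt{|I|}$ on $I$. In particular this holds if $|I|<\varepsilon r$ and $|v|\le100/\sqrt r$ on $I$.

(F2) $I$ is satisfied if $|I|\ge\varepsilon r$ and $v$ is within $\ell_1$ distance $0.2\sqrt{\varepsilon r}$, on $I$, of a sequence bounded by $1.1/\sqrt r$. Indeed $|I|\le r/2$ and $1.1/\sqrt2+0.2+\eta<1$.

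We describe the constructions at the left end and shift the indices so that $z-r=0$. The right end is treated by reflection.

*3) The flat case.* We may assume that $P=0$ and $u_t=M$. Let $X$ be the maximal interval containing $t$ on which $u\ge M/2$, and put $b=|X|$. By (5.3), $b\le784\ell$, so $X$ lies in the core. At $t$ the sequence $u$ exceeds the chord between the two neighbours of $X$ by at least $M/2$. By the Cauchy–Schwarz inequality,

$$S_X\ge C^{-1}M^2/b^3. \tag{5.7}$$

By symmetry we may assume that $Q_2$ contains at least half of $X$.

As $r$ is good, $\pi$ is constant within $r/3$ of each outer end. Compare $u_i$ with the means over $r/8$ points to its left and to its right. By (5.3) this gives $|u|\le m:=40/\sqrt r$ within $r/8$ of these ends. Both $m/M$ and $b/r$ become arbitrarily small as $\Lambda_0$ grows.

Apply Lemma 5.1(B) with $a=b$ at both ends, to $u$ or $-u$ as $\pi$ requires. Denote the results by $u^*$. Let $Z_1$ be $Q_1$ without its first $4b$ points, and let $Z_2$ be $Q_2$ without its last $4b$ points. Define a step sequence as follows:

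- it equals $u^*$ outside $Z_1\cup Z_2$;
- it equals $\kappa_1$ on $Z_1$ and on the first $2b$ points of $Z_2$;
- it equals $\kappa_2$ on the rest of $Z_2$.

Choose $\kappa_1$ and then $\kappa_2$ so that the sums over $Q_1$ and $Q_2$ are those of $u$. To obtain $v$, smooth each of the three jumps by replacing the step $1_{\{i\le j\}}$ with $\psi\big(\frac12+\frac{i-j-1/2}{2b}\big)$. Since $\psi(x)+\psi(1-x)=1$, both sums are preserved.

Let $\bar u_j$ be the mean of $u$ over $Z_j$. Then

$$|\kappa_j-\bar u_j|\le Cbm/r,\qquad|\kappa_j|\le(1+\eta)/\sqrt r+Cbm/r\le1.1/\sqrt r .$$

So $|v|\le80/\sqrt r$ on $Q_1\cup Q_2$, and $|v|\le1.1/\sqrt r$ there apart from at most $10b$ points. By (F1) and (F2), $g$ is adequate.

We next count the extreme values. The number

$$\gamma=\kappa_1-\bar u_1=|Z_1|^{-1}\sum_{i=1}^{4b}(u_i-u_i^*)$$

is zero or has the sign which $\pi$ has at the left end, by (B). The sum of the downward steps of $u$ within $Z_2$ is at least $M/2-m>|\gamma|$. Let $\chi_i$ be the fraction of this sum which has occurred up to the point $i$. Define an auxiliary sequence

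$$\tilde u=u+\gamma\ \text{ on }Z_1,\qquad\tilde u=u+\gamma(1-\chi)\ \text{ on }Z_2,\qquad\tilde u=u^*\ \text{ elsewhere.}$$

Within $Z_1\cup Z_2$ its increments have the signs of those of $u$. At the two ends of $Z_1\cup Z_2$ they conform to $\pi$, by (B) and the sign of $\gamma$. So $\pi$ is a pattern for $\tilde u$.

The mean of $\tilde u$ over $Z_1$ is $\kappa_1$. Since $Z_2$ contains at least $b/2$ points of $X$, we have

$$\max_{Z_2}\tilde u\ge M/2-|\gamma|\ge\kappa_2,\qquad \min_{Z_2}\tilde u\le\bar u_2-\frac b{2r}\Big(\frac M2-m\Big)+|\gamma|\le\kappa_2 .$$

Replacing a block of a sequence by a constant between its minimum and maximum does not increase the number of extreme values. Indeed, we may insert the constant between two suitable neighbours and then delete the other terms of the block. We do this for $Z_1$ and $Z_2$. Moving and smoothing the jumps does not change the count. Hence $k(g)\le k(\hat f)$.

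Finally Lemma 5.1(ii), (5.6) and (5.7) give

$$S(g)-S(\hat f)\le Cm^2/b^3-C^{-1}M^2/b^3<0 .$$

This contradicts the optimality of $\hat f$.

*4) Tails in the other two cases.* Let $M_0\le2M$ be the maximum of $|u|$ on the two sides, and put $a=\lfloor\varepsilon\ell\rfloor$. We continue $u$ from $i\le0$ by a *tail* $v$ which soon becomes zero.

The *short tail* is

$$v_i=\psi\Big(\frac{i-2a}{a+1}\Big)u^*_i,$$

where $u^*$ comes from Lemma 5.1(A) with $m=M_0$. It vanishes for $i>3a$ and is bounded by $2M_0$. Those of its increments which differ from the increments of $u$ are bounded by $3M_0/(a+1)$. We always use it in the oscillating case.

In the steep case, $|P'|\ge\frac\delta2(\Lambda_1\ell)^{-3/2}$ somewhere within $\Lambda_1\ell$ of $t$. Let $|x-t|\le2r$, and let $x$ have distance at least $r/2400$ from the zeros of $P'$. Factorizing $P'$ gives

$$|P'(x)|\ge C^{-1}(\Lambda_1\ell)^{-3/2},\qquad|P''(x)|\le C|P'(x)|/r. \tag{5.8}$$

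This applies on both sides. On each side $\pi$ is constant and equals the sign of $P'$, since otherwise $u$ would vary by more than $4M$ there.

We may assume $P'>0$ on the left side. Choose $T=T(\delta,\Lambda_1)$ so that $T\ell\ge3a+2+2M/\theta$ for every $\theta$ above the lower bound in (5.8). Let $\theta$ be the minimum of $P'$ on $[-1,T\ell]$. As $\Lambda_2$ is large, $T\ell\le r/400$ and $P'\le1.01\,\theta$ on this range.

If $\theta\ge3M_0/(a+1)$ we use the short tail, and $P+v$ is nondecreasing on the range.

If $\theta<3M_0/(a+1)$, apply Lemma 5.1(B) to $\hat f-P_0$ with $m=5M_0$ and add $P_0$ again. We obtain a sequence $f^*$ which is nondecreasing on the range, satisfies $\hat f_0\le f_i^*\le\hat f_i$ for $0\le i\le T\ell$, and equals a constant $A$ for $i\ge2a$. Let $j$ be the last index in $[2a,T\ell]$ with $P_j\le A$, or $j=2a$ if there is none. Since $A\le P_{2a}+M_0$ we have $j\le2a+M_0/\theta$. The *long tail* is

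$$v_i=\psi\Big(\frac{i-j}{a+1}\Big)(f^*_i-P_i).$$

Up to $j$ we have $P+v=f^*$. Beyond $j$ we have $P+v-A=(1-\psi)(P-A)$, a product of nonnegative nondecreasing factors. So $P+v$ is again nondecreasing. The bound on $\theta$ shows that $|v_i|$ and $|A-P_i|$ are at most $12M_0$ for $1\le i\le j+a+1$.

Thus both tails are bounded by $25M$ and vanish for $i\ge T\ell-1$. Both satisfy

$$\sum_{0\le i\le T\ell}\big((v_i'')^2-(u_i'')^2\big)\le CM_0^2/(a+1)^3\le CM_0^2M^6. \tag{5.9}$$

Indeed, for $i<2a$, Lemma 5.1(ii) gives $|v_i''|\le\max(|u_i''|,CM_0/(a+1)^2)$. For the long tail we use here that $|P''|\le C\theta/r$. At $i=2a$, and at the $a+2$ points affected by the change of $\psi$, we have $|v_i''|\le CM_0/(a+1)^2$. On the remaining part $2a<i<j$ of the long tail we have $v''=-P''$. This contributes at most $C\theta^2/r\le CM_0^2/(a+1)^3$.

*5) The tails are adequate.* We show that a tail, continued by zero, satisfies every dyadic $I\subsetneq Q_1$ which meets its support. By (F1) we may assume $|I|>(\delta/25)^2\ell$. Then $I$ is not loud. By the choice of $\varepsilon$,

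$$3\varepsilon\ell\cdot50M\le\eta\sqrt{|I|}. \tag{5.10}$$

So $I$ is satisfied if the tail is nonzero at no more than $3\varepsilon\ell$ points of $I$. This covers the short tail, and the long tail if $j=2a$.

Let $j>2a$. Then $v\ge0$ apart from at most $3a$ points, so $v(I)-e(I)\ge-2\eta\sqrt{|I|}$. It remains to prove the upper bound. If $I\subset(0,j]$, it follows from $v\le u$ and the adequacy of $\hat f$. In view of (5.10) the only other case is

$$I=(x,x+|I|],\qquad 2\varepsilon\ell\le j-x<|I| .$$

Let $b$ be the largest power of two not exceeding $j-x$. Then $I'=(x,x+b]$ is dyadic and not loud, $b\le|I|/2$, and $l:=j-x-b\le b-1$. Put $D_i=A-P_i$. For $0\le i<j$ we have $\theta i\le D_{j-i}\le1.01\,\theta(i+1)$. Hence

$$D((x+b,j])\le1.01\,\theta\,\frac{l(l+1)}2,\qquad D(I')\ge\theta\sum_{i=l}^{2l}i=3\theta\,\frac{l(l+1)}2 .$$

Since $v\le D$ up to $j$ and $v\le0$ afterwards, we get $v(I)\le1.34\,D(I')$. For $2a\le i\le j$ we have $D_i\le u_i$. So (5.10) gives $D(I')\le u(I')+\eta\sqrt{|I|}$. Altogether

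$$v(I)-e(I)\le\Big(1.34\Big(\frac{1+\eta}{\sqrt2}+\eta\Big)+\eta\Big)\sqrt{|I|}<0.97\sqrt{|I|}.$$

*6) Restoring the sums.* In each $Q_j$ take a plateau function $\varphi_j$ which vanishes within $r/200$ of the ends of $Q_j$ and equals one at distance more than $r/100$ from them. Its two transitions are rescaled copies of $\psi$ of length $r/2400$. We place them at distance at least $r/2400$ from the zeros of $P'$, if $P'\not\equiv0$. This is possible because $P'$ has at most three zeros: divide the available range into four parts and use the middle third of a suitable one.

On $Q_1\cup Q_2$ let $v$ now be the sum of the two tails and $\kappa_1\varphi_1+\kappa_2\varphi_2$, where $\kappa_j$ is chosen so that $v(Q_j)=u(Q_j)$. Each tail has $\ell_1$ norm at most $25T\sqrt\ell\le0.2\sqrt{\varepsilon r}$, and $\varphi_j(Q_j)\ge0.97r$. Hence $|\kappa_j|\le1.1/\sqrt r$.

Intervals of length at least $\varepsilon r$ are satisfied by (F2). Shorter ones which miss the tails are satisfied by (F1). Shorter ones which meet a tail miss the supports of the $\varphi_j$ and are satisfied by step 5. So $g=P+v$ is adequate.

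We claim that $k(g)\le k(\hat f)$. In the oscillating case the altered stretch of $g$ consists of at most 16 polynomial pieces of degree at most four. It needs at most $16\cdot3+17\cdot2<100$ turning points, junctions included. It replaces a stretch on which $\pi$ has more than 100.

In the steep case the increments of $\kappa_j\varphi_j$ are at most $Cr^{-3/2}$. By (5.8) they are smaller than $|P'|$ wherever they are not zero. Together with step 4 this shows that a pattern for $P$ is also one for $g$ on the core and the sides. Since $P\in\mathcal U(J)$, it needs no turning point there if $\pi$ has the same sign on both sides, and one otherwise. The pattern $\pi$ has at least as many.

Thus $g$ is feasible and $S(g)\ge S(\hat f)$. The plateau functions contribute at most $Cr^{-4}$ to (5.6). With (5.9) we obtain, for every good scale in the range,

$$S_{\mathrm{core}(r)}\le CM_0(r)^2M^6+Cr^{-4}. \tag{5.11}$$

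*7) Conclusion.* Let $N$ be a large integer depending only on $\delta$. Take good scales $r_1<\dots<r_N$ in the range, with $r_1\ge N\ell$ and $r_{j+1}\ge8r_j$. Since $M_0\le2M$, (5.11) gives $S_{\mathrm{core}(r_N)}\le CM^8$.

The sides belonging to $r_1,\dots,r_{N-1}$ are disjoint and lie in this core. For one of these scales, say $r$, they therefore contribute at most $CM^8/N$. By (5.4), $M_0(r)\le CN^{-1/8}M$. A second application of (5.11) gives $S_{\mathrm{core}(r)}\le CN^{-1/4}M^8$. Now (5.4) on the core yields

$$M=|u_t|\le CN^{-1/32}M .$$

This is false for large $N$. Hence $u_i^2d_i\le2\Lambda$ on $J$, which proves the theorem. □
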